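\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\dm}{\mathfrak{d}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\Lip}{\mathrm{Lip}}

\title{Consistency of Differentiable Particle Filtering\\ via Two Convexity Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Differentiable Particle Filter (DPF) of Corenflos, Thornton, Deligiannidis and Doucet resamples by averaging particles along an entropy-regularized transport plan. Its consistency theorem was derived from results on penalized linear programs, on the stability of transport plans, and on concentration in the 2-Wasserstein metric. We give a short proof that needs none of them. Each row of the plan is a softmax of affine functions, so it nearly selects a tangent to their maximum. Adding this tangent inequality to the one for the exact transport potential bounds the resampling error, and Hoeffding's inequality bounds the sampling error. We recover the original quantitative bounds, improve their exponents, and cover the filter as it is implemented as well as the variant originally analyzed.
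\end{abstract}

\section{Introduction}
We first fix notation for state-space models and particle filters, and recall why the DPF needs a convergence proof of its own. We then describe the existing proof and what can be removed from it.

\subsection{State-Space Models}
Consider a hidden Markov chain on $\X\subset\R^d$ with initial law $\mu$ and transition kernel $f(\cdot|x)$. The observations $y_{1:T}$ are fixed, and $g_t(x)=g(y_t|x)$ is the likelihood of the $t$-th one. Write $\nu(\psi)=\int\psi\,d\nu$ and $\nu f=\int f(\cdot|x)\,\nu(dx)$. The predictive laws $\alpha^{(t)}$, the filtering laws $\beta^{(t)}$ and the likelihood are given by $\alpha^{(1)}=\mu$ and
\[
\beta^{(t)}(\psi)=\frac{\alpha^{(t)}(g_t\psi)}{\alpha^{(t)}(g_t)},\qquad
\alpha^{(t+1)}=\beta^{(t)}f,\qquad
p(y_{1:T})=\prod_{t=1}^T\alpha^{(t)}(g_t).
\]

\subsection{Particle Filtering}\label{sec:pf}
A bootstrap particle filter starts from $N$ independent draws $X_1^i\sim\mu$. At time $t$ it forms
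\[
\alpha_N^{(t)}=\frac1N\sum_{i=1}^N\delta_{X_t^i},\qquad
\beta_N^{(t)}(\psi)=\frac{\alpha_N^{(t)}(g_t\psi)}{\alpha_N^{(t)}(g_t)},
\]
and resamples $\beta_N^{(t)}$ into an equally weighted measure $\tilde\beta_N^{(t)}=\frac1N\sum_i\delta_{\tilde X_t^i}$. It then draws $X_{t+1}^i\sim f(\cdot|\tilde X_t^i)$, independently given the past. In the \emph{mixture variant}, the $X_{t+1}^i$ are instead drawn i.i.d.\ from $\tilde\beta_N^{(t)}f$. In both cases the likelihood estimate is $\hat p_N(y_{1:T})=\prod_t\alpha_N^{(t)}(g_t)$.

Classical resampling selects each $\tilde X_t^i$ at random and is unbiased. The DPF takes $\tilde X_t^i$ to be a deterministic average of the particles. Averaging shrinks the particle cloud, and the difficulty is to show that this shrinkage vanishes as $N\to\infty$.

\subsection{Related Work and Contributions}
Resampling by averaging along an optimal transport plan is due to \citet{reich}. \citet{ctdd} regularized the plan to obtain the DPF. Their main theorem, Proposition~4.3 of that paper, gives high-probability error bounds and consistency for the filter and for the log-likelihood. Its proof uses three outside results. A bound of \citet{weed} shows that the regularized plan has nearly optimal cost. A stability theorem of \citet{ln} turns nearly optimal cost into closeness to the exact transport map. The concentration theorem of \citet{fg} controls the sampling error in $\W_2$. The last of these requires i.i.d.\ samples, so only the mixture variant is treated. The proof also passes from $\W_1$ to $\W_2$ twice per time step, and in all each step takes an eighth root of the error.

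We know of no other route to this theorem. \citet{chenli} analyze filters with normalizing-flow proposals using the same resampling bound. The recent results of \citet{jbhm} and \citet{zj} concern different transport filters.

The stability of transport maps has a large literature. The use of a Lipschitz gradient for this purpose goes back to an argument of Ambrosio reported by \citet{gigli}, which \citet{ln} extended by coupling discrete marginals to their limits. Related estimates, in terms of $\W_1$ or of dual potentials, are given by \citet{mdc}, \citet{dgs} and \citet{gmt}. \citet{bm} and \citet{kw} obtain sharper bounds for strongly convex potentials, while \citet{ford} assumes regularity of a marginal instead. Neither hypothesis is part of the theorem considered here.

Our resampling bound belongs to this family, and we borrow from it both the coupling and the idea of comparing two potentials. We also keep the induction over time of \citet{ctdd}, with its Lipschitz estimate for Bayes' rule. The contributions are as follows.
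\begin{itemize}
\item We bound the resampling error by adding two convexity inequalities. The cost of the regularized plan is never estimated, and no unregularized discrete plan or Legendre transform is introduced.
\item This bound has $\W_1$ on both sides, so the induction stays in one metric and loses only a square root per step. A histogram and Hoeffding's inequality are then enough for the sampling error. They need only independence, so the standard algorithm is covered too.
\item The complete consistency proof is Appendices~\ref{app:det} and~\ref{app:main}. Appendix~\ref{app:cor} checks that it implies the original bounds in their printed form.
\end{itemize}
As a by-product, Section~\ref{sec:dens} removes the assumption on the transport map when the transition density is bounded.

\section{Resampling via Optimal Transport}

\subsection{Wasserstein Metrics}
For $p\in\{1,2\}$, let $\W_p(\nu,\nu')$ be the minimum of $\|Y-Y'\|_p=(\E|Y-Y'|^p)^{1/p}$ over couplings $Y\sim\nu$, $Y'\sim\nu'$. All our measures have compact support. By Kantorovich--Rubinstein duality \citep{villani},
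\begin{equation}\label{eq:kr}
\W_1(\nu,\nu')=\sup\{|\nu(\psi)-\nu'(\psi)|:\Lip(\psi)\le1\}.
\end{equation}

We call $\T$ a \emph{$\lambda$-Lipschitz optimal map} from $\alpha$ to $\beta$ if it pushes $\alpha$ to $\beta$, is $\lambda$-Lipschitz on $\R^d$, and equals $\nabla\varphi$ for a convex $\varphi:\R^d\to\R$. This is the hypothesis of \citet[Assumption~2.1]{ln}, and hence the one used in the proof of \citet{ctdd}. Appendix~\ref{app:rem} discusses a looser reading of the term.

\subsection{The Differentiable Ensemble Transform}
Let $\alpha_N=\sum_i a_i\delta_{x_i}$ and $\beta_N=\sum_j b_j\delta_{v_j}$ be probability measures with at most $N$ atoms each. Atoms of zero weight are discarded. For $\epsilon\ge0$, let $(p_{ij})$ minimize
\[
\sum_{i,j}p_{ij}\Big(|x_i-v_j|^2+\epsilon\log\frac{p_{ij}}{a_ib_j}\Big)
\]
among nonnegative matrices with row sums $a_i$ and column sums $b_j$. We use only the first-order conditions for this problem \citep{pc}: there are multipliers $\xi_i,\eta_j$ such that
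\begin{align}
&p_{ij}=a_ib_j\exp\big\{(\xi_i+\eta_j-|x_i-v_j|^2)/\epsilon\big\}&&\text{if }\epsilon>0,\label{eq:gibbs}\\
&\xi_i+\eta_j\le|x_i-v_j|^2,\ \text{with equality when }p_{ij}>0,&&\text{if }\epsilon=0.\label{eq:slack}
\end{align}
With $\pi_{ij}=p_{ij}/a_i$, the Differentiable Ensemble Transform (DET) returns
\[
\tilde x_i=\sum_j\pi_{ij}v_j,\qquad \tilde\beta_N=\sum_ia_i\delta_{\tilde x_i}.
\]
The DPF is the filter of Section~\ref{sec:pf} in which $\tilde\beta_N^{(t)}$ is the DET of $(\alpha_N^{(t)},\beta_N^{(t)})$. The case $\epsilon=0$ is Reich's filter.

\section{Theoretical Analysis}
We first bound the error of a single DET step, and then propagate this bound through the filter.

\subsection{Quantitative Bounds on the DET}

\begin{proposition}\label{prop:det}
Let $\alpha_N,\beta_N,\alpha,\beta$ be supported in a compact set of diameter $\dm$, and suppose there is a $\lambda$-Lipschitz optimal map from $\alpha$ to $\beta$. For $p\in\{1,2\}$ set
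\[
R_p=\W_p(\beta_N,\beta)+\sqrt{2\lambda\dm\,\big[\W_1(\alpha_N,\alpha)+\W_p(\beta_N,\beta)\big]+\lambda\epsilon\log N}.
\]
Then $\W_p(\tilde\beta_N,\beta)\le R_p$ and $\W_2(\tilde\beta_N,\beta_N)\le R_2$.
\end{proposition}

Only the first bound, with $p=1$, is needed for consistency. The second gives Proposition~4.2 of \citet{ctdd}. Indeed, with $\mathcal E=\W_2(\alpha_N,\alpha)+\W_2(\beta_N,\beta)+\sqrt{2\epsilon\log N}$, it yields
\begin{equation}\label{eq:old}
|\beta_N(\psi)-\tilde\beta_N(\psi)|\le2\sqrt{\lambda\mathcal E(\dm+\mathcal E)}+\W_2(\beta_N,\beta)
\end{equation}
for every 1-Lipschitz $\psi$. That proposition is printed with $\dm^{1/2}$ in place of $\dm$, a slip that matters only when $\dm>1$; see Appendix~\ref{app:rem}.

\subsection{Consistency of the DPF}

\begin{assumption}\label{a:compact}
$\X$ is compact, has diameter $\dm>0$, and contains the resampled particles.
\end{assumption}
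\begin{assumption}\label{a:kernel}
For some $\kappa>0$ and all $x,x'\in\X$, $\W_1(f(\cdot|x),f(\cdot|x'))\le\kappa|x-x'|$.
\end{assumption}
\begin{assumption}\label{a:weight}
For some $\Delta\in(0,1]$, each $g_t$ is 1-Lipschitz with values in $[\Delta,\Delta^{-1}]$.
\end{assumption}
\begin{assumption}\label{a:map}
For some $\lambda>0$ and each $t$, there is a $\lambda$-Lipschitz optimal map from $\alpha^{(t)}$ to $\beta^{(t)}$.
\end{assumption}

These are Assumptions B.1--B.4 of \citet{ctdd}, except that we need neither $\kappa<1$ nor contraction in $\W_2$. The last clause of Assumption~\ref{a:compact} holds whenever $\X$ is convex. It is implicit in their work, since $f$ is applied to the resampled particles.

\begin{proposition}\label{prop:main}
Let Assumptions~\ref{a:compact}--\ref{a:map} hold, and let $N,T\ge1$, $\epsilon\ge0$ and $\delta\in(0,1)$. Set
\[
K=\frac{\dm+\Delta^{-1}}{\Delta},\qquad A=(1+2\sqrt\lambda)\sqrt{\dm K},\qquad
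r=\dm\min\Big\{1,\ \frac{3\sqrt d}{N^{1/(d+2)}}+\sqrt{\frac{\log(T/\delta)}{N}}\Big\},
\]
and define
\begin{equation}\label{eq:rec}
B_0=0,\qquad B_t=\min\big\{\dm,\ A\sqrt{r+\kappa B_{t-1}}+\sqrt{\lambda\epsilon\log N}\big\}.
\end{equation}
For the DPF, and also for its mixture variant, with probability at least $1-\delta$,
\begin{align}
\sup_{\Lip(\psi)\le1}\big|\tilde\beta_N^{(t)}(\psi)-\beta^{(t)}(\psi)\big|&\le B_t\qquad\text{for all }t\le T,\label{eq:filter}\\
\Big|\log\frac{\hat p_N(y_{1:T})}{p(y_{1:T})}\Big|&\le\frac1\Delta\sum_{t=1}^T\Lip(g_t)\,(r+\kappa B_{t-1}).\label{eq:lik}
\end{align}
If $N\to\infty$ with $T$ fixed and $\epsilon=\epsilon_N=o(1/\log N)$, both errors tend to zero in probability.
\end{proposition}

For fixed $t$, \eqref{eq:rec} gives $B_t=O\big((r+\epsilon\log N)^{2^{-t}}\big)$. The bounds of \citet{ctdd} are written with the iterates $\G^{(t)}(\rho)$ of a function $\G$ at a sampling radius $\rho$, and are at least of order $\rho^{8^{-t}}$. Both $\G$ and $\rho$ involve two constants $c,C$, and their definitions are recalled in Appendix~\ref{app:cor}.

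\begin{corollary}[Proposition~4.3 of \citealp{ctdd}]\label{cor:orig}
Let $C=3$. There is $c>0$, depending only on $d,\dm,\kappa,\Delta,\lambda$, such that the right-hand sides of \eqref{eq:filter} and \eqref{eq:lik} are at most
\[
\G^{(t)}(\rho)\qquad\text{and}\qquad\frac\kappa\Delta\max_{t\le T}\Lip(g_t)\sum_{t=1}^T\G^{(t)}(\rho),
\]
respectively, for all $N,T,\epsilon,\delta$.
\end{corollary}

\subsection{Bounded Transition Densities}\label{sec:dens}
Assumption~\ref{a:map} is hard to verify, because it concerns the unknown filtering laws. The next statement replaces it with a condition on the model. It is not used for the results above.

\begin{proposition}\label{prop:dens}
Let Assumptions~\ref{a:compact}--\ref{a:weight} hold, and let $\mu$ and every $f(\cdot|x)$ have Lebesgue densities bounded by $M$. Then the conclusions of Proposition~\ref{prop:main} hold with \eqref{eq:rec} replaced by
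\[
B_0=0,\qquad B_t=K(r+\kappa B_{t-1})+2d\sqrt{M\dm^d\,(2\dm r+\epsilon\log N)}.
\]
\end{proposition}

This recursion is linear, so the exponent of $N$ no longer deteriorates with $t$. If $K\kappa<1$, the log-likelihood bound grows linearly in $T$, up to the logarithm in $r$.

\section{Discussion}
The proof uses two properties of the resampling matrix: it has the prescribed marginals, and its rows concentrate on near-tangents of one convex function. Regularization enters only through the entropy of a row, which is at most $\log N$. Like the original theorem, our results concern the bootstrap proposal on a compact state space, and we do not claim that the rates are sharp.

\appendix

\section{Auxiliary Result and Proof of Proposition~\ref{prop:det}}\label{app:det}
Define affine functions and their maximum by
\[
\ell_j(x)=v_j\cdot x+\tfrac12\big(\eta_j-|v_j|^2+\epsilon\log b_j\big),\qquad\Phi=\max_j\ell_j .
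\]
The gap $\Phi-\ell_j=\max_k(\ell_k-\ell_j)$ is $\dm$-Lipschitz, because $|v_k-v_j|\le\dm$. The usual comparison of a softmax with a maximum shows that the gap is small on average.

\begin{lemma}\label{lem:soft}
For every $i$, $\ \sum_j\pi_{ij}\,(\Phi-\ell_j)(x_i)\le\frac\epsilon2\log N$.
\end{lemma}
\begin{proof}
If $\epsilon>0$, expanding the square in \eqref{eq:gibbs} gives
\[
\pi_{ij}=\frac{e^{2\ell_j(x_i)/\epsilon}}{\sum_ke^{2\ell_k(x_i)/\epsilon}}\le e^{-2(\Phi-\ell_j)(x_i)/\epsilon}.
\]
The sum is therefore at most $\frac\epsilon2\sum_j\pi_{ij}\log(1/\pi_{ij})\le\frac\epsilon2\log N$. If $\epsilon=0$, then \eqref{eq:slack} says that $\ell_j(x_i)=\Phi(x_i)$ whenever $\pi_{ij}>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Let $\T=\nabla\varphi$ be the optimal map. For all $u,z\in\R^d$ and all $j$,
\begin{align}
\tfrac1{2\lambda}|\T(u)-\T(z)|^2&\le\varphi(u)-\varphi(z)+\T(z)\cdot(z-u),\label{eq:one}\\
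0&\le\Phi(z)-\Phi(u)-v_j\cdot(z-u)+(\Phi-\ell_j)(u).\label{eq:two}
\end{align}
Inequality \eqref{eq:two} restates $\ell_j(z)\le\Phi(z)$. Inequality \eqref{eq:one} is standard \citep[Theorem~2.1.5]{nesterov}. It follows by taking $h=(\T(u)-\T(z))/\lambda$ in
\[
\varphi(z)+\T(z)\cdot(u-h-z)\le\varphi(u-h)\le\varphi(u)-\T(u)\cdot h+\tfrac\lambda2|h|^2 .
\]

We evaluate both inequalities at two random points of law $\alpha$. Draw $(I,J)$ from $(p_{ij})$, so that $x_I\sim\alpha_N$ and $v_J\sim\beta_N$. Given $I$, and independently of $J$, draw $U$ so that $(x_I,U)$ is a $\W_1$-optimal coupling of $\alpha_N$ and $\alpha$. Given $J$, draw $V$ so that $(v_J,V)$ is a $\W_p$-optimal coupling of $\beta_N$ and $\beta$. Finally draw $Z$ from the conditional law of $\alpha$ given $\T=V$. Then $Z\sim\alpha$ and $\T(Z)=V$.

Add \eqref{eq:one} and \eqref{eq:two} at $(u,z,j)=(U,Z,J)$ and take expectations. Since $U$ and $Z$ have the same law, $\varphi(U)-\varphi(Z)$ and $\Phi(Z)-\Phi(U)$ have mean zero. What remains is
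\begin{align*}
\tfrac1{2\lambda}\E|\T(U)-V|^2
&\le\E\big[(V-v_J)\cdot(Z-U)\big]+\E\big[(\Phi-\ell_J)(U)\big]\\
&\le\dm\,\E|V-v_J|+\dm\,\E|U-x_I|+\E\big[(\Phi-\ell_J)(x_I)\big]\\
&\le\dm\,\W_p(\beta_N,\beta)+\dm\,\W_1(\alpha_N,\alpha)+\tfrac\epsilon2\log N,
\end{align*}
where the last line uses Lemma~\ref{lem:soft}. Hence
\[
\|v_J-\T(U)\|_p\le\|v_J-V\|_p+\|V-\T(U)\|_2\le R_p .
\]

Now $\tilde x_I=\E[v_J\mid I,U]$ has law $\tilde\beta_N$, and $\T(U)$ has law $\beta$. Jensen's inequality gives $\|\tilde x_I-\T(U)\|_p\le R_p$, which is the first bound. Conditional expectation minimizes the mean square error, so $\|v_J-\tilde x_I\|_2\le\|v_J-\T(U)\|_2$. With $p=2$, this is the second bound.
\end{proof}

\section{Auxiliary Result and Proof of Proposition~\ref{prop:main}}\label{app:main}
The next lemma is a classical histogram argument. Its union bound is the one behind the Bretagnolle--Huber--Carol inequality \citep{vw}.

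\begin{lemma}\label{lem:grid}
Let $\hat\nu$ be the empirical measure of $N$ independent random points of $\X$, not necessarily identically distributed, and let $\nu=\E\hat\nu$. With probability at least $1-\delta$,
\[
\W_1(\hat\nu,\nu)\le\dm\Big(3\sqrt d\,N^{-1/(d+2)}+\sqrt{\log(1/\delta)/N}\Big).
\]
\end{lemma}
\begin{proof}
Let $m=\lfloor N^{1/(d+2)}\rfloor$. Enclose $\X$ in a cube of side $\dm$ and partition it into $m^d$ cubic cells of side $\dm/m$. Couple $\hat\nu$ and $\nu$ by matching as much mass as possible within each cell. The unmatched mass is $\max_S(\hat\nu-\nu)(S)$, where $S$ ranges over the $2^{m^d}$ unions of cells. Thus
\[
\W_1(\hat\nu,\nu)\le\dm\sqrt d/m+\dm\max_S(\hat\nu-\nu)(S).
\]
Each $\hat\nu(S)$ is an average of $N$ independent indicators, so it exceeds its mean by more than $s$ with probability at most $e^{-2Ns^2}$ \citep{hoeffding}. Take $s^2=(m^d+\log(1/\delta))/N$. By a union bound, the maximum exceeds $s$ with probability at most $\delta$. Finally, $1/m\le2N^{-1/(d+2)}$ and $m^d/N\le N^{-2/(d+2)}$.
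\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Put $\nu_1=\mu$ and $\nu_t=\tilde\beta_N^{(t-1)}f$ for $t\ge2$. In either version of the filter, conditionally on the past, the particles at time $t$ are independent and $\alpha_N^{(t)}$ has mean $\nu_t$. By Lemma~\ref{lem:grid} and a union bound, with probability at least $1-\delta$ we have $\W_1(\alpha_N^{(t)},\nu_t)\le r$ for all $t\le T$. On this event we prove by induction that $\W_1(\tilde\beta_N^{(t)},\beta^{(t)})\le B_t$, which is \eqref{eq:filter}.

\medskip\noindent\textbf{Prediction.}
If $\psi$ is 1-Lipschitz, then $x\mapsto\int\psi(x')f(dx'|x)$ is $\kappa$-Lipschitz by Assumption~\ref{a:kernel}. So \eqref{eq:kr} and the induction hypothesis give $\W_1(\nu_t,\alpha^{(t)})\le\kappa B_{t-1}$. For $t=1$ both sides are zero. Hence
\begin{equation}\label{eq:pred}
D_t:=\W_1(\alpha_N^{(t)},\alpha^{(t)})\le r+\kappa B_{t-1}.
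\end{equation}

\noindent\textbf{Weighting.}
For 1-Lipschitz $\psi$, the function $h=g_t\cdot(\psi-\beta^{(t)}(\psi))$ is $(\dm+\Delta^{-1})$-Lipschitz and $\alpha^{(t)}(h)=0$. Since $\beta_N^{(t)}(\psi)-\beta^{(t)}(\psi)=\alpha_N^{(t)}(h)/\alpha_N^{(t)}(g_t)$ and $g_t\ge\Delta$,
\begin{equation}\label{eq:bayes}
\W_1(\beta_N^{(t)},\beta^{(t)})\le\min\{\dm,KD_t\}\le\sqrt{\dm KD_t}.
\end{equation}

\noindent\textbf{Resampling.}
Proposition~\ref{prop:det} with $p=1$, together with \eqref{eq:bayes} and $K\ge1$, gives
\[
\W_1(\tilde\beta_N^{(t)},\beta^{(t)})\le\sqrt{\dm KD_t}+\sqrt{4\lambda\dm KD_t+\lambda\epsilon\log N}\le A\sqrt{D_t}+\sqrt{\lambda\epsilon\log N}.
\]
The left side is also at most $\dm$. By \eqref{eq:pred} it is at most $B_t$, which closes the induction.

\medskip
The logarithm is $\Delta^{-1}$-Lipschitz on $[\Delta,\infty)$, so
\[
|\log\alpha_N^{(t)}(g_t)-\log\alpha^{(t)}(g_t)|\le\Delta^{-1}\Lip(g_t)D_t .
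\]
Summing over $t$ and using \eqref{eq:pred} proves \eqref{eq:lik}. Lastly, fix $T$ and $\delta$ and let $N\to\infty$ with $\epsilon_N\log N\to0$. Then $r\to0$, so every $B_t\to0$. As $\delta$ is arbitrary, both errors tend to zero in probability.
\end{proof}

\section{Proof of Corollary~\ref{cor:orig}}\label{app:cor}
This appendix only compares two explicit formulas. In Appendix~D of \citet{ctdd}, $f_d(x)$ equals $x$ for $d<4$, $x/\log(2+1/x)$ for $d=4$, and $x^{d/2}$ for $d>4$. The radius $\rho>0$ solves $f_d(\rho^2)=\log(CT/\delta)/(cN)$. With
\[
K_1=K+\dm\Delta^{-3},\qquad s=\sqrt{2\epsilon\log N},\qquad F=\kappa x+\rho+\sqrt{\dm K_1(\kappa x+\rho)},
\]
the increasing function $\G$ is defined for $x\ge0$ by
\[
\G(x)^2/\dm=2\sqrt{\lambda(F+s)(\dm^{1/2}+F+s)}+(\lambda\kappa+\max\{\lambda,1\})F .
\]
The argument below also works if $\dm^{1/2}$ is replaced by $\dm$.

\begin{proof}[Proof of Corollary~\ref{cor:orig}]
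Let $\Lambda=1+2\sqrt\lambda$, and define $\theta\in(0,1)$ by $\theta^2=\max\{1/2,\Lambda/(\Lambda+\lambda\kappa)\}$. Dropping $\dm^{1/2}$ from the definition of $\G$ gives $\theta^2\G(x)^2\ge\dm(\Lambda F+\sqrt\lambda\,s)$. Since $\Lambda F\ge A\sqrt{\kappa x}$ and $\min\{\dm,y\}^2\le\dm y$ for $y\ge0$,
\begin{equation}\label{eq:c1}
\min\big\{\dm,\ A\sqrt{\kappa x}+\sqrt{\lambda\epsilon\log N}\big\}\le\theta\,\G(x).
\end{equation}

Let $\lesssim$ hide positive factors depending only on $d,\dm,\kappa,\Delta,\lambda$. Put $w=\min\{1,\log(3T/\delta)/N\}$, so that $w\ge1/N$. Then $r\lesssim w^{1/(d+2)}$, and so $A\sqrt r+r/\kappa\lesssim w^{1/(2d+4)}$. Let $k=2$ if $d\le4$ and $k=d$ otherwise. Then $w/c\le f_d(\rho^2)\le2\rho^k$ and $8k\ge2d+4$. Keeping the term $\dm^{1/2}$ in $\G$ and using $F\ge\sqrt{\dm\rho}$, we get
\[
\G(x)\gtrsim\rho^{1/8}\ge(2c)^{-1/(8k)}\,w^{1/(2d+4)}.
\]
Thus, for $c$ small enough in terms of $d,\dm,\kappa,\Delta,\lambda$,
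\begin{equation}\label{eq:c2}
A\sqrt r+r/\kappa\le(1-\theta)\,\G(x)\qquad\text{for all }x\ge0.
\end{equation}

Adding \eqref{eq:c1} and \eqref{eq:c2} at $x=B_{t-1}$ gives $B_t+r/\kappa\le\G(B_{t-1})$. Since $B_0\le\rho$, induction yields $B_t+r/\kappa\le\G^{(t)}(\rho)$ for $t\ge1$, which proves the first bound. The second follows because $B_0=0$, so that
\[
\sum_{t=1}^T(r+\kappa B_{t-1})\le\sum_{t=1}^T(r+\kappa B_t)\le\kappa\sum_{t=1}^T\G^{(t)}(\rho).\qedhere
\]
\end{proof}

The original statement asks only that $c,C$ be independent of $T$, and some dependence on $\kappa$ is unavoidable. If $f(\cdot|x)$ does not depend on $x$, every $\kappa>0$ is admissible. With $c,C$ fixed, the likelihood bound would then vanish as $\kappa\to0$, although the Monte Carlo error does not.

\section{Proof of Proposition~\ref{prop:dens}}\label{app:dens}
We use the fact that the slopes of a convex function vary little near most points. This principle was quantified by \citet{cdm} and by \citet[Theorems~2.2 and~3.1]{ford}. An elementary form of it is enough here.

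\begin{proof}[Proof of Proposition~\ref{prop:dens}]
Keep the notation of Appendix~\ref{app:det}, and let $\nu$ be a probability measure on $\X$ with density at most $M$. For a coordinate vector $\mathbf e$ and $s>0$, put
\[
Q(x)=\Phi(x+s\mathbf e)+\Phi(x-s\mathbf e)-2\Phi(x)\ge0.
\]
This function is $2\dm$-Lipschitz, since the gradients of $\Phi$ are among the $v_j$. Along a line parallel to $\mathbf e$, each jump $\sigma$ in the slope of $\Phi$ contributes to $Q$ a tent of area $\sigma s^2$, and the jumps total at most $\dm$. As $\X$ lies in a cube of side $\dm$, Fubini's theorem gives $\nu(Q)\le M\dm^ds^2$.

Draw $(I,J)$ from $(p_{ij})$, and let $J'$ be a conditionally independent copy of $J$ given $I$. Bound $\Phi(x_I+s\mathbf e)$ and $\Phi(x_I-s\mathbf e)$ from below using $\ell_J$ and $\ell_{J'}$, in either order. This gives
\[
s\,|(v_J-v_{J'})\cdot\mathbf e|\le Q(x_I)+(\Phi-\ell_J)(x_I)+(\Phi-\ell_{J'})(x_I).
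\]
By Lemma~\ref{lem:soft}, the right side has mean at most $M\dm^ds^2+2\dm\,\W_1(\alpha_N,\nu)+\epsilon\log N$. Divide by $s$, optimize over $s$, and sum over the coordinates. With Jensen's inequality,
\[
\W_1(\tilde\beta_N,\beta_N)\le\E|v_J-\tilde x_I|\le\E|v_J-v_{J'}|\le2d\sqrt{M\dm^d\big(2\dm\,\W_1(\alpha_N,\nu)+\epsilon\log N\big)}.
\]
In the proof of Proposition~\ref{prop:main}, $\nu_t$ has density at most $M$ and $\W_1(\alpha_N^{(t)},\nu_t)\le r$. Replace the resampling step there by the last bound with $\nu=\nu_t$, the bound $KD_t$ from \eqref{eq:bayes}, and the triangle inequality. The rest is unchanged.
\end{proof}

\section{Remarks on the Assumptions}\label{app:rem}

\paragraph{A two-point example.}
For $\sigma,\tau>0$, let $\alpha=\alpha_N$ be uniform on $\pm(\sigma,\tau)$, let $\beta$ be uniform on $\pm(1,0)$, and let $\beta_N$ be uniform on $\pm(1,-\sigma/\tau)$. The four costs $|x_i-v_j|^2$ are equal, so $\tilde\beta_N=\delta_0$ for every $\epsilon>0$. Hence $\W_1(\tilde\beta_N,\beta_N)\ge1$, while $\mathcal E\le2\sigma/\tau$ for small $\epsilon$. The unique optimal plan from $\alpha$ to $\beta$ sends $\pm(\sigma,\tau)$ to $\pm(1,0)$.

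Take $\sigma=1$ and $\tau\to\infty$. The plan is induced by the gradient of $(z_1,z_2)\mapsto z_1^2/2$, and $\dm$ is of order $\tau$. So \eqref{eq:old} cannot hold with $\dm^{1/2}$ in place of $\dm$.

Take instead $\tau=1$ and $\sigma\to0$. The plan is induced by the 1-Lipschitz map $(z_1,z_2)\mapsto(z_2,0)$, which is not a gradient, and $\dm$ stays bounded. So the DET bounds, both here and in \citet{ctdd}, fail if the Lipschitz map is only required to induce the unique optimal plan.

\paragraph{Consistency under the looser reading.}
Convergence in probability still holds if each optimal plan is merely unique and induced by a continuous map $\T$ on $\X$. In Appendix~\ref{app:det} with $p=1$, inequality \eqref{eq:two} alone gives
\[
\E|U-V|^2-\W_2^2(\alpha,\beta)=2\,\E[V\cdot(Z-U)]\le2\dm\big[\W_1(\alpha_N,\alpha)+\W_1(\beta_N,\beta)\big]+\epsilon\log N .
\]
When the right side tends to zero, compactness and uniqueness force the law of $(U,V)$ to converge weakly to the optimal plan. Then $\E|\T(U)-V|\to0$, and so
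\[
\W_1(\tilde\beta_N,\beta)\le\W_1(\beta_N,\beta)+\E|\T(U)-V|\to0 .
\]
Using this as the resampling step in Appendix~\ref{app:main} proves consistency of the filter and of the log-likelihood.

\end{document}
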